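# CRI: Exactly Optimal Generation Designs for Inference with Source-Conditioned Text

Claude

*Autonomous unpublished manuscript*

## Abstract

When real texts are scarce, a language model can rewrite them, and the rewrites can shorten a confidence interval for a population mean. Each call may be applied to a real text or to an earlier rewrite, so a generation design is a forest. We determine the best forest and its exact value. For every positive reversible generator and every vector of text features, a chain of successive rewrites carries at least as much information as any tree of the same size, in the Loewner order. The usual design, which draws all rewrites directly from the source, carries the least, and it can lose a factor linear in the budget. We then compute the exact minimax risk from $n$ real observations and $N$ calls, for every $n$ and $N$, in a moment model with an unknown shift in specified directions. Chains of equal length attain this risk, and no adaptive design or nonlinear use of the full texts improves on it. A feasible procedure, Chained Rewrite Inference (CRI), attains the same bound asymptotically and gives valid intervals. Without reversibility, branching reduces the variance of the best linear estimator by at most a factor of two.

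**Keywords:** prediction-powered inference; synthetic data; optimal design; tree-indexed Markov chains; minimax estimation

## 1 Introduction

A study with a few hundred labeled texts can often afford thousands of calls to a language model. Model-assisted Semantic Inference (MaSI; Anonymous, 2027) spends these calls on $m$ rewrites of each real text, calibrates their predicted outcomes, and corrects the result with the real labels. Its guarantees concern that one design, and it closes by proposing that the generation design itself be studied as part of the inference. We take up this question. How much precision can $N$ source-conditioned calls buy, and how should they be spent?

Prediction-powered inference assumes a pool of real unlabeled covariates, each of which is an independent draw from the population (Angelopoulos et al., 2023). Other methods incorporate synthetic records or generated features through corrected estimating equations (Byun et al., 2025; Lu et al., 2026). Rewrites of the sample add no Fisher information unless the generator is linked to the population (Dale et al., 2026). The natural link is invariance. For a known group of symmetries, averaging over orbits reduces variance (Chen et al., 2020). A language model is instead a black-box Markov kernel whose orbits can only be explored one call at a time, so the pattern of calls matters.

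The closest results concern Markov chains indexed by trees. Weibel (2025) proved that, for a stationary reversible chain, the path minimizes the variance of the *unweighted* average among trees of a given size. Equal weights can be a poor way to use a branching design, however. On a binary tree their variance may decay more slowly than the inverse of the tree size (Rohe, 2019), whereas generalized least squares restores that rate (Roch & Rohe, 2018). When the covariance has a single decay rate, optimal weights even make all trees equivalent. With several rates, the optimal weights can be negative and depend on the whole spectrum, so trees cannot be compared exactly one eigenvalue at a time. To our knowledge, the optimal tree was unknown even for one scalar feature.

We solve this problem through its dual. The information in a tree is the least energy needed to shift all its observed features by a given vector. Starting from the cheapest shift of a chain, we construct one for an arbitrary tree. At each branch point we divide the remaining displacement of the unobserved coordinates among the branches, in proportion to their sizes. The same proportions work for every decay rate, and this allows a convexity argument to handle the coupling between rates.

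We make three contributions. First, we show that the chain is the most informative tree and the star the least informative, simultaneously for all linear targets. Second, we obtain the exact finite-sample minimax risk over all adaptive designs and all estimators. In the scalar case without shift, the $k$-th successive rewrite is worth exactly $\prod_{j\le k}(1-\varphi_j)/(1+\varphi_j)$ real unlabeled texts, where the $\varphi_j$ are partial autocorrelations. Third, we give intervals that need no prior knowledge of the generator's correlations, and we bound the possible gain from branching when reversibility fails.

## 2 Problem Setup

We observe $n$ independent pairs $(X_i,Y_i)\sim P$ and estimate $\mu=\mathbb E_PY$. A fixed map $\psi:\mathcal X\to\mathbb R^d$ supplies square-integrable text features, which may be arbitrary nonlinear functions of an embedding. The generator is a Markov kernel $K$ on $\mathcal X$ that does not see labels.

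A *design* starts with the $n$ real texts as roots. Each of its $N$ calls selects an existing text $x$ and attaches a child drawn from $K(x,\cdot)$. In an *adaptive* design, the selection may depend on all texts and labels seen so far and on external randomness. We write $|v|$ for the depth of a vertex and $v^-$ for its parent. The *chain* $\mathsf P_m$ rewrites the latest text $m$ times. The *star* $\mathsf S_m$ rewrites the root $m$ times, as MaSI does.

**Assumption A (positive reversible generation).** For some law $\pi$, the operator $K$ is self-adjoint and positive semidefinite on $L_2(\pi)$.

This holds for every generator that extracts a possibly random summary $W$ of the text and then draws a new text from $\pi(\cdot\mid W)$. Indeed, $\langle f,Kg\rangle_\pi=\mathbb E\{\mathbb E(f\mid W)\mathbb E(g\mid W)\}$ (Liu et al., 1994). Masking and refilling from a joint text model is one example. It suffices that the assumption hold for a latent Markov content variable that determines $\psi$. The evaluation channel in MaSI's simulations acts on content in this way.

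Under Assumption A, on a fixed tree whose root has law $\pi$, the spectral theorem gives

$$\operatorname{Cov}\{\psi(X_u),\psi(X_v)\}=C_{\operatorname{dist}(u,v)},\qquad C_k=\int_{[0,1]}\lambda^k\,\nu(d\lambda),\tag{1}$$

where $\nu$ is a measure with positive semidefinite matrix values. We normalize $C_0=I$.

**Assumption B (sufficient features).** $\mathbb E(Y\mid X)=\beta_0+\beta^\top\psi(X)$ and $\mathbb E\operatorname{Var}(Y\mid X)=\sigma^2\in(0,\infty)$.

**Assumption C (calibratable shift).** Let $\Gamma\subseteq\mathbb R^d$ be a specified subspace. There are $\theta\in\mathbb R^d$ and $\gamma\in\Gamma$ such that, on every fixed tree with at most $N$ edges rooted at a real text,

$$\mathbb E\psi(X_v)=\theta+C_{|v|}\gamma,\qquad \operatorname{Cov}\{\psi(X_u),\psi(X_v)\}=C_{\operatorname{dist}(u,v)}.\tag{2}$$

Assumption C is the moment form of the log-linear ratio $dP_X/d\pi\propto\exp(\gamma^\top\psi)$. It holds with $\gamma=0$ whenever $P_X=\pi$, and it holds for every $\gamma$ when the features are affine in a Gaussian autoregressive content variable. For other generators it is an approximation for small $\gamma$, and Section 4.3 works with the ratio model directly. Theorem 1 uses only (1).

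## 3 CRI: Chained Generation and Calibrated Inference

### 3.1 The Information in a Generation Tree

Let $\Sigma_T$ be the covariance of the stacked features on a tree $T$ started from $\pi$. For $b\in\mathbb R^d$, the smallest variance of a linear unbiased estimator of $b^\top\mathbb E_\pi\psi$ is

$$V_T(b)=\min\Big\{a^\top\Sigma_Ta:\ a_v\in\mathbb R^d,\ \sum_va_v=b\Big\}.\tag{3}$$

Under (1), $V_T(b)=b^\top J(T)^{-1}b$ for a positive definite matrix $J(T)$, which we call the *information* in $T$. One real text has information $I$, so $J(T)$ is a matrix-valued effective sample size. Write $J_m=J(\mathsf P_m)$.

### 3.2 Calibration and Source-level Uncertainty

CRI grows a chain $X_{i,0}=X_i,X_{i,1},\dots,X_{i,m}$ from each source. Let $\Psi_i$ stack its features, and let $\widehat C_k$ be the sample cross-covariance of $\psi(X_{i,0})$ and $\psi(X_{i,k})$. Choose $\widehat a=(\widehat a_0,\dots,\widehat a_m)$ to minimize the sample variance of $Y_i+a^\top\Psi_i$ subject to

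$$\sum_{k=0}^ma_k=0,\qquad \gamma^\top\sum_{k=0}^m\widehat C_ka_k=0\quad\text{for all }\gamma\in\Gamma.\tag{4}$$

The first constraint removes $\theta$ and the second removes the shift. With $\widehat s^2$ the minimized variance, CRI reports

$$\widehat\mu=\frac1n\sum_{i=1}^n(Y_i+\widehat a^\top\Psi_i),\qquad \Big[\widehat\mu\pm z_{1-\alpha/2}\,\widehat s/\sqrt n\Big].\tag{5}$$

This is a constrained version of regression with control variates (Lavenberg & Welch, 1981).

## 4 Theoretical Guarantees

Theorem 1 identifies the extremal trees, and Theorem 2 extends optimality to all adaptive procedures. Theorem 3 treats unknown correlations, and Theorem 4 removes reversibility. The proofs are in Appendices A–E.

### 4.1 The Best and Worst Designs

**Theorem 1 (Extremal generation trees).** *Under (1), every tree $T$ with $m$ edges satisfies*

$$J(\mathsf S_m)\preceq J(T)\preceq J(\mathsf P_m).\tag{6}$$

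*Moreover, $J_{m+1}-J_m\preceq J_m-J_{m-1}$ for every $m\ge1$.*

The theorem holds for each individual generator and needs no spectral gap. It also covers nonlinear scores. Given any statistic $\sum_vg_v(X_v)$ on $T$, apply it to a basis of the span of the $g_v$. This produces a statistic on the chain with the same mean and no larger variance, built from the same functions.

### 4.2 Exact Minimax Risk over Adaptive Designs

Write $N=nm+r$ with $0\le r<n$. *Balanced chains* give $r$ sources a chain of length $m+1$ and the others a chain of length $m$. Define symmetric matrices $D,D_\Gamma$ and a number $\mathcal R^\star$ by

$$D=(n-r)J_m+rJ_{m+1}-nI,\qquad \eta^\top D_\Gamma\eta=\min_{\gamma\in\Gamma}(\eta-\gamma)^\top D(\eta-\gamma),$$

$$\mathcal R^\star=\frac{\sigma^2}{n}+\beta^\top(nI+D_\Gamma)^{-1}\beta.\tag{7}$$

Here $D$ is the information added by generation, and $D_\Gamma$ is what remains after the shift is estimated.

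Let $\mathcal M$ contain all pairs $(P,K)$ satisfying Assumptions A–C with given $C_0,\dots,C_N$, $\beta$, $\sigma^2$ and $\Gamma$. So that texts can carry more than their features, take $\mathcal X=\mathbb R^d\times\mathcal U$, with $\psi$ the first coordinate and $\mathcal U$ an uncountable standard Borel space. The upper bound below holds on any text space.

**Theorem 2 (Exact value of $N$ calls).** *For every $n\ge1$ and $N\ge0$,*

$$\inf_{\text{adaptive designs}}\ \inf_{\widetilde\mu}\ \sup_{(P,K)\in\mathcal M}\mathbb E(\widetilde\mu-\mu)^2=\mathcal R^\star,$$

*where $\widetilde\mu$ may be any function of the full texts and labels. A linear unbiased estimator on balanced chains has risk $\mathcal R^\star$ throughout $\mathcal M$.*

*Under any adaptive design, a confidence set with coverage at least $1-\alpha$ on $\mathcal M$ has worst-case expected length at least $2z_{1-\alpha/2}\sqrt{\mathcal R^\star}$.*

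**Corollary 1 (Gain, exchange rate, and saturation).** *Suppose $C_1\prec I$ and $N\ge1$.*

1. *$\mathcal R^\star<\operatorname{Var}(Y)/n$ if and only if $\beta\notin\Gamma$.*
2. *If $d=1$ and $\varphi_j$ are the partial autocorrelations of the sequence $(C_k)$, then*
$$J_m=\sum_{k=0}^m\prod_{j=1}^k\frac{1-\varphi_j}{1+\varphi_j}.$$
*For $\Gamma=\{0\}$ and $N=nm$, this gives $\mathcal R^\star=(\sigma^2+\beta^2/J_m)/n$.*
3. *If $d=1$, $\tau=1+2\sum_{k\ge1}C_k<\infty$, and $\nu$ is not a point mass, then for all $m$,*
$$J(\mathsf S_m)\le\frac{1-2C_1+C_2}{C_2-C_1^2},\qquad J_m\ge\frac{m+1}{\tau}.$$

In part 3, the information in the star stays bounded even under its optimal weights, while that in the chain grows linearly.

### 4.3 Feasible Estimation and Confidence-interval Validity

**Theorem 3 (Unknown correlations).** *Let $N=nm$ with $m\ge1$, and suppose Assumptions A and B hold.*

*(a) If $P_X=\pi$, $\Gamma=\{0\}$ and $h=\beta^\top\psi$, then the estimator*

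$$\frac1n\sum_{i=1}^n\Big\{Y_i-h(X_i)+\frac1{m+1}\sum_{k=0}^mh(X_{i,k})\Big\}$$

*is unbiased and has variance at most $\frac{1+\sqrt2}{2}\mathcal R^\star$, for all $n$ and $m$.*

*(b) Fix $m,\beta,\sigma^2,\Gamma$, and let $(P,\pi,K)$ vary with $n$. Suppose that $\psi$ and $Y$ are uniformly bounded and that*

$$dP_X/d\pi\propto\exp(\gamma_n^\top\psi),\qquad \gamma_n\in\Gamma,\qquad n^{1/4}\gamma_n\to0.$$

*Suppose also that the autocovariances $C_{k,n}$ converge to $C_k$ for $k\le m$, with $\Sigma_{\mathsf P_m}\succ0$ in the limit. Then CRI satisfies*

$$(\widehat\mu-\mu)/\sqrt{\mathcal R^\star}\xrightarrow{d}N(0,1),\qquad \widehat s^2/(n\mathcal R^\star)\xrightarrow{p}1.$$

*Hence (5) has asymptotic coverage $1-\alpha$, and its length is asymptotic to the lower bound in Theorem 2.*

By part (a), plain averaging along the chains has a standard error within 10% of the optimum. Part (b) permits shifts much larger than the sampling error.

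A shift of fixed size can be reduced to this case. For $g\in\Gamma$, let $K^g$ propose $x'\sim K(x,\cdot)$ and accept it with probability $\min[1,\exp\{g^\top(\psi(x')-\psi(x))\}]$, staying at $x$ otherwise.

**Corollary 2 (Unknown shift of fixed size).** *Suppose Assumptions A and B hold, $\psi$ and $Y$ are bounded, and $dP_X/d\pi\propto\exp(\gamma^\top\psi)$ for a fixed unknown $\gamma\in\Gamma$. Suppose the chain covariance $\Sigma_{\mathsf P_m}$ of $K^\gamma$ is positive definite.*

*Draw one rewrite $X_i'$ for each of $\lceil n^{2/3}\rceil$ pilot sources, and let $\widehat\gamma$ minimize*

$$\sum_i\log\big[1+\exp\{-g^\top(\psi(X_i)-\psi(X_i'))\}\big]$$

*over $g\in\Gamma$. Then CRI, run on the remaining sources with $K^{\widehat\gamma}$, satisfies the conclusions of Theorem 3(b), with $\mathcal R^\star$ computed for $K^\gamma$.*

### 4.4 Generators That Are Not Reversible

**Theorem 4 (Branching gains at most a factor of two).** *Let $K$ be any Markov kernel with invariant law $\pi$. For every rooted tree $T$ with $m$ edges and every $b\in\mathbb R^d$,*

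$$V_{\mathsf P_m}(b)\le2V_T(b).$$

*The constant $2$ cannot be replaced by $1$.*

## 5 Worked Examples

These examples are evaluations of the formulas above. We report no new experiments.

**Two decay rates.** Let $d=1$ and $\nu=\frac12\delta_0+\frac12\delta_{1/2}$. Then $J(\mathsf S_m)=(14+10m)/(14+m)$ and $\tau=2$. A source with 100 parallel rewrites is worth 8.9 real unlabeled texts, and no number of parallel rewrites makes it worth 10. With 100 successive rewrites it is worth more than 50.

**MaSI's linear simulation.** In that setting the oracle score has variance $1.824$, the noise variance is $0.16$, and $m=10$. The score has a single decay rate $\rho$, so all trees tie, with information $1+m(1-\rho)/(1+\rho)$. The interval widths relative to the classical interval are as follows.

| $\rho$ | Reported for MaSI | Optimum, no shift | Optimum, $\beta\in\Gamma$ |
|---|---|---|---|
| 0.5 | 0.630 | 0.541 | 1 |
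| 0.7 | 0.771 | 0.643 | 1 |

The last column shows where the gain comes from. If a log-linear ratio is left free in all the coordinates used by a linear score, no procedure improves on the sample mean in the minimax sense. The gain requires a restriction on the shift, such as the one expressed by shrinking the fitted ratio toward one.

## 6 Conclusion and Discussion

For positive reversible generators, the design question has an exact answer: divide the calls equally among the sources and always rewrite the latest text. Formula (7) gives the resulting precision and the price of calibration. Generation never reduces the label-noise term $\sigma^2/n$. Because Theorem 1 depends only on (1), it also applies to stationary Markov chain Monte Carlo with positive kernels and to the corresponding models of referral sampling.

The results have four limits. The link between generator and population is an assumption, and we do not claim that a particular language model satisfies it. Optimality over adaptive designs is in the minimax sense, and state-dependent splitting can help for particular kernels (Webber et al., 2020). Corollary 2 attains the bound for the corrected generator, but does not show that accept–reject correction is the best use of the original one. Finally, we do not know whether the chain remains exactly optimal for reversible kernels with negative spectrum. Theorem 4 bounds its possible loss there.

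## References

Anonymous. MaSI: Mechanism-aware interval inference with LLM semantic covariates. Submission to ICLR, 2027.

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023.

Y. Byun, S. Gupta, Z. C. Lipton, R. L. Childers, and B. Wilder. Valid inference with imperfect synthetic data. *NeurIPS*, 2025.

S. Chen, E. Dobriban, and J. H. Lee. A group-theoretic framework for data augmentation. *NeurIPS*, 2020.

J. S. Chipman, K. R. Kadiyala, A. Madansky, and J. W. Pratt. Efficiency of the sample mean when residuals follow a first-order stationary Markoff process. *Journal of the American Statistical Association*, 63, 1968.

R. Dale, J. Rodu, and M. Baiocchi. Synthetic data, information, and prior knowledge: Why synthetic data augmentation to boost sample doesn't work for statistical inference. arXiv:2603.18345, 2026.

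S. S. Lavenberg and P. D. Welch. A perspective on the use of control variables to increase the efficiency of Monte Carlo simulations. *Management Science*, 27, 1981.

T. Leinster. The magnitude of metric spaces. *Documenta Mathematica*, 18, 2013.

J. S. Liu, W. H. Wong, and A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81, 1994.

C. Lu, M. Wang, D. J. Zhang, and H. Zhang. Generative augmented inference. *ICML*, 2026. arXiv:2604.14575.

S. Roch and K. Rohe. Generalized least squares can overcome the critical threshold in respondent-driven sampling. *PNAS*, 115, 2018. arXiv:1708.04999.

K. Rohe. A critical threshold for design effects in network sampling. *Annals of Statistics*, 47, 2019.

D. Rudolf and M. Ullrich. Positivity of hit-and-run and related algorithms. *Electronic Communications in Probability*, 18, 2013.

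J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

R. J. Webber, D. Aristoff, and G. Simpson. A splitting method to reduce MCMC variance. arXiv:2011.13899, 2020.

J. Weibel. Ergodic theorem for branching Markov chains indexed by trees with arbitrary shape. *Journal of Applied Probability*, 62(3):1089–1104, 2025.

## A Notation, Preliminary Identities, and Proof Roadmap

For a tree with $m$ edges, put $e_v=1-\deg(v)/2$ and $q_v=\deg(v)/2$. Then $\sum_ve_v=1$ and $\sum_vq_v=m$. For any choice of root $o$ and any numbers $g_v$,

$$g_o+\tfrac12\sum_{v\ne o}(g_v-g_{v^-})=\sum_ve_vg_v.\tag{A.1}$$

Let $R_\lambda=(\lambda^{\operatorname{dist}(u,v)})_{u,v}$ and $t=t(\lambda)=(1-\lambda)/(1+\lambda)$.

**Lemma A.1 (Finite realization).** *For each $\ell$ there are $B\in\mathbb R^{p\times d}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, with $\lambda_l\in[0,1]$, such that $C_k=B^\top\Lambda^kB$ for $k\le\ell$.*

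*Proof.* By (1), the tuple $(C_0,\dots,C_\ell)/\operatorname{tr}C_0$ lies in the closed convex hull of the compact set $\{(\lambda^kzz^\top)_{k\le\ell}:\lambda\in[0,1],\ \|z\|=1\}$. By Carathéodory's theorem it is a finite convex combination of points of this set. Take suitable multiples of the vectors $z^\top$ as the rows of $B$. □

For trees with at most $\ell$ edges, it follows that

$$a^\top\Sigma_Ta=\sum_l(a^{(l)})^\top R_{\lambda_l}a^{(l)},\qquad a^{(l)}_v=(Ba_v)_l.\tag{A.2}$$

The single-rate identities in the next lemma are known (Roch & Rohe, 2018; see also the magnitude of a tree in Leinster, 2013).

**Lemma A.2 (One decay rate).** *For $\lambda\in(0,1)$,*

$$x^\top R_\lambda^{-1}x=\sum_{uv\in E(T)}\Big\{\frac t4(x_u+x_v)^2+\frac1{4t}(x_u-x_v)^2\Big\}+\sum_ve_vx_v^2.\tag{A.3}$$

*For $\lambda\in[0,1]$, we have $R_\lambda(e+tq)=\mathbf 1$. Consequently,*

$$V_T(b)\ge\sum_l\frac{(Bb)_l^2}{1+m\,t(\lambda_l)}\ge\frac{b^\top C_0b}{m+1}.\tag{A.4}$$

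*Proof.* The matrix $R_\lambda$ is the covariance of a unit-variance autoregression on $T$. Therefore

$$x^\top R_\lambda^{-1}x=x_o^2+\sum_{v\ne o}\frac{(x_v-\lambda x_{v^-})^2}{1-\lambda^2}.$$

Now use (A.1) and the identity

$$\frac{(y-\lambda x)^2}{1-\lambda^2}=\frac t4(x+y)^2+\frac1{4t}(y-x)^2+\frac{y^2-x^2}2$$

to obtain (A.3). Polarizing (A.3) gives $R_\lambda^{-1}\mathbf 1=e+tq$. The identity $R_\lambda(e+tq)=\mathbf 1$ extends to $\lambda\in\{0,1\}$ by continuity. Cauchy–Schwarz in the form $R_\lambda$ then gives $(\mathbf 1^\top w)^2\le(1+mt)\,w^\top R_\lambda w$ for every $w$. Apply this to each term of (A.2). □

Let $U\theta$ denote the stacked vector with $\theta$ at every vertex. By (A.4), $\Sigma_Ta=0$ implies $U^\top a=0$. Hence the range of $U$ lies in that of $\Sigma_T$, and generalized least squares gives $J(T)=U^\top\Sigma_T^+U\succ0$.

**Proof map.** Appendix B proves Theorem 1, and its main step is Lemma B.3. Appendix C proves Theorem 2 and Corollary 1. Appendix D treats the feasible procedures. Appendix E proves Theorem 4 and is independent of the others.

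## B Extremal Generation Trees

### B.1 Information as a Minimum Energy

Fix a realization from Lemma A.1 that covers all trees under consideration. For the upper bound in (6) and for concavity, we may assume that every $\lambda_l$ lies in $(0,1)$.

To justify this, append $d$ rows $\sqrt\varepsilon I$ to $B$, each with rate $1/2$. This adds $\varepsilon R_{1/2}\otimes I$ to $\Sigma_T$ and makes it positive definite, so $J(T)$ is now continuous in the original rates. As $\varepsilon\downarrow0$, the minima (3) decrease to their original values, and the information matrices converge by (A.4). The argument below needs only $C_0\succ0$, so the loss of normalization is harmless.

For $\kappa_1,\dots,\kappa_{p-d}>0$, real $k>0$, and $u,u'\in\mathbb R^{p-d}$, define

$$S_k(u,u')=\frac14\sum_j\Big\{\tanh\Big(\frac{\kappa_jk}2\Big)(u_j+u_j')^2+\coth\Big(\frac{\kappa_jk}2\Big)(u_j'-u_j)^2\Big\}.$$

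Solving $f_j''=\kappa_j^2f_j$ shows that

$$S_k(u,u')=\min_{f(0)=u,\ f(k)=u'}\ \sum_j\frac1{2\kappa_j}\int_0^k\big(f_j'^2+\kappa_j^2f_j^2\big).\tag{B.1}$$

In particular,

$$S_{k+r}(u,u'')=\min_{u'}\{S_k(u,u')+S_r(u',u'')\}.\tag{B.2}$$

**Lemma B.1 (Dual representation).** *Fix $\theta\in\mathbb R^d$. There are $c\ge0$, rates $\kappa_j>0$, and a convex function $G$, none depending on $T$, such that*

$$\theta^\top J(T)\theta=mc+\min_{(u_v)}\Big\{\sum_{vw\in E(T)}S_1(u_v,u_w)+\sum_ve_vG(u_v)\Big\}.\tag{B.3}$$

*For the chain,*

$$\theta^\top J_m\theta=mc+\min_{\bar u}\Big\{G(\bar u)+\sum_j\tanh\Big(\frac{\kappa_jm}2\Big)\bar u_j^2\Big\}.\tag{B.4}$$

*Proof.* For $\mathbf R\succ0$ and $\mathbf B$ of full column rank,

$$y^\top(\mathbf B^\top\mathbf R\mathbf B)^{-1}y=\min\{x^\top\mathbf R^{-1}x:\mathbf B^\top x=y\}.$$

Apply this to (A.2) with $y=U\theta$, and use (A.3). With $A=\operatorname{diag}\{t(\lambda_l)\}$, we find that $\theta^\top J(T)\theta$ is the minimum of

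$$\frac14\sum_{vw\in E(T)}\big\{(x_v+x_w)^\top A(x_v+x_w)+(x_v-x_w)^\top A^{-1}(x_v-x_w)\big\}+\sum_ve_v\|x_v\|^2$$

over $x_v\in\mathbb R^p$ with $B^\top x_v=\theta$ for every $v$.

Let $x^\circ$ minimize $x^\top Ax$ subject to $B^\top x=\theta$, and let $c$ be the minimum. Then $z^\top Ax^\circ=0$ for all $z\in\ker B^\top$. Choose a basis $(z_j)$ of $\ker B^\top$ that is orthogonal for both $A$ and $A^{-1}$. Scale it so that $z_j^\top Az_j=s_j$ and $z_j^\top A^{-1}z_j=1/s_j$. Since $A\prec A^{-1}$, we have $s_j\in(0,1)$ and may write $s_j=\tanh(\kappa_j/2)$.

Substitute $x_v=x^\circ+\sum_ju_{v,j}z_j$ and set $G(u)=\|x^\circ+\sum_ju_jz_j\|^2$. This gives (B.3).

On a chain with $m\ge1$, $e_v$ equals $1/2$ at the two ends and zero elsewhere. By (B.2), the minimum in (B.3) is that of $S_m(u,u')+\{G(u)+G(u')\}/2$. Replacing both $u$ and $u'$ by their average increases neither term. This proves (B.4), which is immediate for $m=0$. □

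The function $G$ couples the coordinates, and it enters (B.3) with a negative coefficient at every branch point. The next two lemmas use only its convexity.

### B.2 Proportional Splitting

Call a triple $(u,u',k)$ *admissible* if $u_j\ge0$ and $u_j'\ge u_j\cosh(\kappa_jk)$ for all $j$.

**Lemma B.2 (Advancing and splitting).** *Let $(u,u',k)$ be admissible.*

*(a) For $0<r<k$ there is $\widetilde u$ such that $(\widetilde u,u',k-r)$ is admissible and*
$$S_r(u,\widetilde u)+S_{k-r}(\widetilde u,u')=S_k(u,u').$$

*(b) For $0<s\le1$, the triple $(u,\,u+s(u'-u),\,sk)$ is admissible and*
$$S_{sk}\{u,u+s(u'-u)\}\le s\,S_k(u,u').$$

*Proof.* Both statements can be checked in one coordinate, so we drop $j$.

(a) The minimizer in (B.1) is $f(x)=u\cosh(\kappa x)+b\sinh(\kappa x)$, and admissibility says that $u,b\ge0$. Thus $f(r),f'(r)\ge0$, and

$$u'=f(r)\cosh\{\kappa(k-r)\}+\kappa^{-1}f'(r)\sinh\{\kappa(k-r)\}\ge f(r)\cosh\{\kappa(k-r)\}.$$

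Take $\widetilde u=f(r)$.

(b) Put $w=(u'-u)/(\kappa k)\ge0$ and $y=\kappa sk\in(0,\kappa k]$. The new endpoint is $u+wy$. Since $(\cosh y-1)/y$ is increasing,

$$w\ge u\,\frac{\cosh y-1}{y}\qquad\text{for all }0<y\le\kappa k.\tag{B.5}$$

This is admissibility of the new triple.

Write $\omega=\tanh(y/2)$. From $\omega+1/\omega=2\coth y$ we obtain

$$\frac{S_{y/\kappa}(u,u+wy)}{y}=u^2\frac\omega y+uw\omega+\frac{w^2}2\,y\coth y.$$

It suffices to show that this expression is nondecreasing on $(0,\kappa k]$. The last term is nondecreasing. The derivative of the first two is

$$u^2\Big(\frac{1-\omega^2}{2y}-\frac\omega{y^2}\Big)+uw\,\frac{1-\omega^2}2.$$

Use (B.5) and $\cosh y-1=2\omega^2/(1-\omega^2)$. The derivative is then at least

$$u^2\Big(\frac{1+\omega^2}{2y}-\frac\omega{y^2}\Big),$$

which is nonnegative because $\omega\le y/2$. □

**Lemma B.3 (Transfer from the chain to a tree).** *Let $T$ have $m\ge1$ edges. For every convex $G$ and every $\bar u$, there are vertex values $(u_v)$ with*

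$$\sum_{vw\in E(T)}S_1(u_v,u_w)\le\sum_j\tanh\Big(\frac{\kappa_jm}2\Big)\bar u_j^2,\qquad \sum_ve_vG(u_v)\le G(\bar u).$$

*Proof.* Changing the signs of coordinates preserves $S_k$ and convexity, so assume $\bar u\ge0$.

*Step 1: rooted trees.* Consider a rooted tree with positive real edge lengths and total length $k>0$. An edge of length $r$ has cost $S_r$. We claim that, for each admissible $(u,u',k)$, there are vertex values with root value $u$ such that

$$\text{total edge cost}\le S_k(u,u'),\qquad \sum_{v\ne o}\{G(u_v)-G(u_{v^-})\}\le G(u')-G(u).\tag{B.6}$$

We use induction on the number of edges. For a single edge, give the leaf the value $u'$.

Suppose the root has one child, at distance $r<k$. Give it the value $\widetilde u$ from Lemma B.2(a), and apply the induction hypothesis below it to $(\widetilde u,u',k-r)$. Adding the first edge gives both inequalities.

Suppose the root has several children. Each child's subtree, together with its edge to the root, forms a branch with fewer edges than the whole tree. Write the branch lengths as $s_ik$, so that $\sum_is_i=1$. Apply the induction hypothesis to branch $i$ with the triple $(u,u+s_i(u'-u),s_ik)$. By Lemma B.2(b), its edge cost is at most $s_iS_k(u,u')$. By convexity, its sum of $G$-increments is at most

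$$G\{u+s_i(u'-u)\}-G(u)\le s_i\{G(u')-G(u)\}.$$

Summing over the branches proves (B.6).

*Step 2: choice of root.* Every tree with $m+1$ vertices has a centroid, a vertex whose removal leaves components with at most $(m+1)/2$ vertices. The length of a branch at the centroid equals the number of vertices in its component.

If every branch has length at most $m/2$, root the tree at the centroid. Otherwise one branch has length $(m+1)/2$. In that case, subdivide its first edge at the midpoint and root the tree there, which gives two branches of length $m/2$. The new vertex has $e_v=0$, and by (B.2) deleting it afterwards cannot increase the edge cost.

In both cases the branches at the root $o$ have lengths $s_im/2$, with $0<s_i\le1$ and $\sum_is_i=2$.

*Step 3: assembly.* Give $o$ the value $u$ with coordinates $u_j=\bar u_j/\cosh(\kappa_jm/2)$. Then $(u,\bar u,m/2)$ is admissible. Its minimizer in (B.1) is $f_j(x)=u_j\cosh(\kappa_jx)$, so

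$$2S_{m/2}(u,\bar u)=\sum_j\tanh(\kappa_jm/2)\,\bar u_j^2.$$

Apply Step 1 to branch $i$ with the triple $(u,u+s_i(\bar u-u),s_im/2)$. By Lemma B.2(b), the total edge cost is at most $\sum_is_iS_{m/2}(u,\bar u)=2S_{m/2}(u,\bar u)$. By (A.1) and convexity,

$$\sum_ve_vG(u_v)\le G(u)+\frac12\sum_is_i\{G(\bar u)-G(u)\}=G(\bar u).\qquad\square$$

### B.3 Proof of Theorem 1

*The chain is best.* Insert the values from Lemma B.3 into (B.3) and minimize over $\bar u$. By (B.4), $\theta^\top J(T)\theta\le\theta^\top J_m\theta$ for every $\theta$.

*Concavity.* The right side of (B.4) is a minimum of concave functions of $m\ge0$, and is therefore concave.

*The star is worst.* We may assume $m\ge2$. By convexity, the optimal weights (3) on $\mathsf S_m$ can be taken equal on all leaves. On the star, $e$ and $q$ span the vectors that are constant on leaves. Hence these weights have the form $a_v=e_vb'+q_vb''$, with $b',b''\in\mathbb R^d$ and $b'+mb''=b$.

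Use the same formula on $T$, with its own $e$ and $q$. The weights still sum to $b$. In (A.2), fix $l$ and put $x=(Bb')_l$, $y=(Bb'')_l$ and $\lambda=\lambda_l$. Then $a^{(l)}=x(e+tq)+(y-tx)q$, and Lemma A.2 gives

$$(a^{(l)})^\top R_\lambda a^{(l)}=x^2(1+mt)+2mx(y-tx)+(y-tx)^2\,q^\top R_\lambda q.$$

Only $q^\top R_\lambda q$ depends on the shape of $T$. The vector $q$ is the sum, over edges, of the vectors with mass $1/2$ at each endpoint. Therefore

$$q^\top R_\lambda q=\frac{m(1+\lambda)}2+\frac{(1+\lambda)^2}4\sum_{f\ne f'}\lambda^{\delta(f,f')},$$

where the sum is over ordered pairs of edges and $\delta$ is the distance between their nearest endpoints. Each summand is at most one, and all equal one on the star. Thus $V_T(b)\le V_{\mathsf S_m}(b)$ for every $b$, which is the lower bound in (6). □

## C Exact Minimax Risk

For a fixed forest $F$ with $n$ roots and $N$ edges, let $J(F)$ be the sum of the information matrices of its trees. Let $F^\star$ denote balanced chains. By Theorem 1, replacing each tree by a chain and then equalizing the lengths cannot decrease this sum. Hence

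$$nI\preceq J(F)\preceq J(F^\star)=nI+D.\tag{C.1}$$

Let $O\gamma$ be the stacked vector with $\gamma$ at the roots and zero elsewhere. By (2), the stacked features $\Psi$ have covariance $\Sigma_F$ and mean $U\theta+\Sigma_FO\gamma$. This mean lies in the range of $\Sigma_F$, and its squared norm in the form $\Sigma_F^+$ is

$$\mathcal I_F(\theta,\gamma)=\theta^\top J(F)\theta+2n\theta^\top\gamma+n\|\gamma\|^2=n\|\theta+\gamma\|^2+\theta^\top\{J(F)-nI\}\theta.$$

By (C.1), $\mathcal I_F\le\mathcal I_{F^\star}$. Substituting $\eta=\theta+\gamma$ gives

$$\max_{\theta\in\mathbb R^d,\ \gamma\in\Gamma}\{2\beta^\top(\theta+\gamma)-\mathcal I_{F^\star}(\theta,\gamma)\}=\beta^\top(nI+D_\Gamma)^{-1}\beta.\tag{C.2}$$

### C.1 Proof of Theorem 2: Attainment

Let $(\theta^\star,\gamma^\star)$ attain (C.2), and set $a^\star=\Sigma_{F^\star}^+U\theta^\star+O\gamma^\star$. The mean of $a^{\star\top}\Psi$ is the bilinear form of $\mathcal I_{F^\star}$ evaluated at $(\theta^\star,\gamma^\star)$ and $(\theta,\gamma)$. By the first-order condition in (C.2), this equals $\beta^\top(\theta+\gamma)$. The variance is $\mathcal I_{F^\star}(\theta^\star,\gamma^\star)$, which equals the value of (C.2).

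The generator does not see labels. By Assumption B, the residuals $Y_i-\beta^\top\psi(X_i)$ are therefore uncorrelated with $\Psi$. It follows that

$$\frac1n\sum_i\{Y_i-\beta^\top\psi(X_i)\}+a^{\star\top}\Psi$$

is unbiased for $\mu=\beta_0+\beta^\top(\theta+\gamma)$ and has variance $\mathcal R^\star$.

For later use, any other unbiased weights $a$ satisfy $a^\top\Sigma_{F^\star}a^\star=\beta^\top(\theta^\star+\gamma^\star)=a^{\star\top}\Sigma_{F^\star}a^\star$. So $a^\star$ has the least variance among unbiased weights.

### C.2 Proof of Theorem 2: Lower Bounds

*Step 1: a subfamily of $\mathcal M$.* Take $B,\Lambda$ from Lemma A.1 with $\ell=N$. Let a latent state evolve by

$$\xi'=\Lambda\xi+(I-\Lambda^2)^{1/2}\zeta,\qquad \zeta\sim N(0,I_p).$$

This kernel is positive and reversible for $N(0,I_p)$. Give real units the latent law $N(B\gamma,I_p)$, features $\psi=\theta+B^\top\xi$, and outcomes $Y=\beta_0+\beta^\top\psi+N(0,\sigma^2)$.

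The text must determine $\xi$ without revealing it to the analyst. We arrange this with one-time pads. Fix an integer $Q$ and keys $\chi_1,\dots,\chi_Q\in[0,1)^p$. Define the text as

$$X=\big(\theta+B^\top\xi,\ L,\ \Phi(\xi)+\chi_L \bmod 1\big),$$

where $L$ is independent and uniform on $\{1,\dots,Q\}$, and the normal distribution function $\Phi$ acts coordinatewise. The last two entries are identified with a point of $\mathcal U$ by a Borel injection.

The generator decodes $\xi$, takes one latent step, draws a fresh $L$, and encodes the result. It leaves texts that are not of this form unchanged. On valid texts it is a relabeling of the product of two positive reversible kernels. Assumptions A–C therefore hold for all keys and all $\vartheta=(\beta_0,\theta,\gamma)$.

*Step 2: only the features are informative.* Draw the keys independently and uniformly, and draw $\vartheta\sim N(0,\varepsilon^{-1}I)$ on $\mathbb R\times\mathbb R^d\times\Gamma$. Draw in advance the indices $L$ and the Gaussian noises for all $n+N$ texts. Let $\mathcal D$ be the event that the indices are distinct. Then $\Pr(\mathcal D^c)\le\delta:=(n+N)^2/Q$.

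On $\mathcal D$, each text uses a new key. Its third entry is therefore uniform conditionally on $\vartheta$, all noises, all indices, the analyst's randomness, and the earlier third entries. Given $\mathcal D$, the last two entries of the texts thus act only as external randomness. We condition on them and on the analyst's own randomness.

*Step 3: the posterior under adaptation.* We use the classical argument that adaptation does not help in Gaussian linear problems (Traub et al., 1988). The realized forest $F$ is now a function of the observed features and labels. On the set of observation sequences that produce $F$, their law agrees with that under the fixed design $F$. The likelihood ratio of $\vartheta$ against $0$ is therefore

$$\exp\Big[\text{a linear function of }\vartheta-\tfrac12\big\{n\beta_0^2/\sigma^2+\mathcal I_F(\theta,\gamma)\big\}\Big].$$

The posterior of $\mu=\mu(\vartheta)$ is Gaussian. Since $\mathcal I_F\le\mathcal I_{F^\star}$, its variance is at least

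$$\mathcal R_\varepsilon=\sup_\vartheta\big\{2\mu(\vartheta)-\varepsilon\|\vartheta\|^2-n\beta_0^2/\sigma^2-\mathcal I_{F^\star}(\theta,\gamma)\big\}.$$

Every procedure thus has Bayes risk at least $(1-\delta)\mathcal R_\varepsilon$. By (C.2), $\mathcal R_\varepsilon\uparrow\mathcal R^\star$ as $\varepsilon\downarrow0$. Letting $Q\to\infty$ and $\varepsilon\downarrow0$ proves the risk bound.

*Step 4: confidence sets.* On $\mathcal D$, a set of Lebesgue measure $x$ has posterior probability at most $g(x)=2\Phi\{x/(2\sqrt{\mathcal R_\varepsilon})\}-1$. This function is increasing and concave. If a confidence set has coverage at least $1-\alpha$ and expected length at most $\ell_0$ throughout $\mathcal M$, Jensen's inequality gives

$$1-\alpha\le\delta+g\{\ell_0/(1-\delta)\}.$$

The same limits yield $\ell_0\ge2z_{1-\alpha/2}\sqrt{\mathcal R^\star}$. □

### C.3 Proof of Corollary 1

For part 1, adding a vertex cannot decrease information, so $D\succeq J_1-I=2(I+C_1)^{-1}-I\succ0$. The kernel of $D_\Gamma$ is therefore exactly $\Gamma$. Since $\operatorname{Var}(Y)=\sigma^2+\|\beta\|^2$, the inequality is strict exactly when $D_\Gamma\beta\ne0$.

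For part 2, use the Durbin–Levinson recursion. The $k$-th innovation has variance $\prod_{j\le k}(1-\varphi_j^2)$, and its coefficients sum to $\prod_{j\le k}(1-\varphi_j)$. Innovations are uncorrelated, so $\mathbf 1^\top\Sigma^{-1}\mathbf 1$ is the sum over $k$ of the squared coefficient sum divided by the variance.

For part 3, put weight $w$ on the average of the leaves and $1-w$ on the root. Minimizing over $w$ gives

$$\frac1{J(\mathsf S_m)}=1-\frac{(1-C_1)^2}{1-2C_1+C_2+(1-C_2)/m}\ge\frac{C_2-C_1^2}{1-2C_1+C_2}.$$

Here $C_2-C_1^2$ is the variance of $\nu$, which is positive. On the chain, the plain average has variance at most $\tau/(m+1)$. □

## D Feasible Estimation and Wald Coverage

### D.1 Proof of Theorem 3(a)

Unbiasedness follows from stationarity. Put $M=m+1$ and $F(\lambda)=M^{-2}\sum_{j,k=0}^m\lambda^{|j-k|}$. The variance is

$$\frac1n\Big\{\sigma^2+\sum_l(B\beta)_l^2F(\lambda_l)\Big\},$$

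while $n\mathcal R^\star=\sigma^2+V_{\mathsf P_m}(\beta)$. By (A.4), it suffices to bound $(1+mt)F(\lambda)$ for $\lambda\in(0,1)$. This single-rate ratio was studied by Chipman et al. (1968). We give an elementary bound.

Let $y=(1-\lambda)/\lambda$ and $E=1+My+Mmy^2/2$. Then $\lambda^M=(1+y)^{-M}\le1/E$, and summing the geometric series gives

$$F(\lambda)=\frac{2+y}{My}-\frac{2(1+y)(1-\lambda^M)}{M^2y^2}\le\frac{1+(M-m/M)y+my^2/2}{E}\le\frac{(1+my)(1+y/2)}{E}.$$

The last step uses $m/M\ge1/2$. Since $1+mt=(1+My/2)/(1+y/2)$,

$$(1+mt)F(\lambda)\le\frac{(1+my)(1+My/2)}E=1+\frac{(m-1)y}{2E}.$$

Finally, $E/y\ge M+\sqrt{2Mm}\ge(1+\sqrt2)m$. The right side is therefore at most $1+1/(2+2\sqrt2)=(1+\sqrt2)/2$. □

### D.2 Proof of Theorem 3(b)

Let $\theta_n=\mathbb E_\pi\psi$. Boundedness gives $dP_X/d\pi=1+\gamma_n^\top(\psi-\theta_n)+O(\|\gamma_n\|^2)$ uniformly. Therefore

$$\mathbb E\psi(X_{i,k})=\theta_n+C_{k,n}\gamma_n+O(\|\gamma_n\|^2),\qquad \widehat C_k=C_{k,n}+O_p(n^{-1/2}+\|\gamma_n\|).$$

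The coefficients of the quadratic objective converge in probability to those of $\sigma^2+w^\top\Sigma_{\mathsf P_m}w$, where $w=a+(\beta,0,\dots,0)$. This limit is strictly convex.

The limiting constraints (4) have full rank. Indeed, suppose $\theta+C_k\gamma=0$ for all $k\le m$. Then $\gamma^\top(C_0-C_1)\gamma=0$, which forces $\gamma=0$ because $\Sigma_{\mathsf P_m}\succ0$, and hence $\theta=0$. It follows that $\widehat a$ converges in probability to the limiting minimizer $a^\circ$, and $\widehat s^2$ to the limiting minimum.

The limiting constraints say that $w^\top\Psi_i$ is unbiased for $\beta^\top(\theta+\gamma)$ under (2). By Appendix C.1 with one source, the limiting minimum is $n\mathcal R^\star$, which does not depend on $n$.

Both constraints in (4) hold for $\widehat a$, so

$$\widehat a^\top\mathbb E\Psi_i=\sum_k\widehat a_k^\top(C_{k,n}-\widehat C_k^\top)\gamma_n+O_p(\|\gamma_n\|^2)=o_p(n^{-1/2}).$$

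Consequently,

$$\widehat\mu-\mu=\frac1n\sum_i\{Y_i-\mu+a^{\circ\top}(\Psi_i-\mathbb E\Psi_i)\}+o_p(n^{-1/2}).$$

The summands are independent and uniformly bounded, and their variance tends to $n\mathcal R^\star>0$. The Lindeberg central limit theorem and Slutsky's theorem complete the proof. □

### D.3 Proof of Corollary 2

By reversibility, the conditional law of a pilot pair's order, given its two texts, is logistic with log odds $\gamma^\top\{\psi(X)-\psi(X')\}$. The covariate is bounded. Its second-moment matrix is nonsingular, since a linear combination of features left unchanged by $K$ would also be left unchanged by $K^\gamma$. Standard logistic likelihood theory gives $\widehat\gamma-\gamma=O_p(n^{-1/3})$.

Let $w_g\propto\exp(g^\top\psi)$ be a density with respect to $\pi$. The kernel $K^g$ is reversible for $w_g\pi$. It is also positive (Rudolf & Ullrich, 2013), because

$$\langle f,K^gf\rangle_{w_g\pi}\ge\iint f(x)f(x')\min\{w_g(x),w_g(x')\}\,\pi(dx)K(x,dx')=\int_0^\infty\langle f1_{w_g>s},K(f1_{w_g>s})\rangle_\pi\,ds\ge0.$$

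The law $P_X$ is the exponential tilt of $w_{\widehat\gamma}\pi$ by $\gamma-\widehat\gamma=o_p(n^{-1/4})$. The $m$-step chain law of $K^g$ started from $w_g\pi$ is continuous in $g$ in total variation, so its autocovariances converge to those of $K^\gamma$. Normalize the features so that the limiting $C_0$ is $I$.

Every subsequence has a further subsequence along which $n^{1/4}(\widehat\gamma-\gamma)\to0$ almost surely. Along it, apply Theorem 3(b) conditionally on the pilot, which is independent of the remaining $n\{1-o(1)\}$ sources. Bounded convergence removes the conditioning. □

## E Proof of Theorem 4

Center $\psi$. Let $W=\sum_{k=0}^ma_k^\top\psi(X_k)$ be the optimal chain estimator in (3), with variance $V=V_{\mathsf P_m}(b)$. We may assume $V>0$. The first-order condition says that $\operatorname{Cov}\{\psi(X_k),W\}$ is the same vector $\theta$ for every $k$. Hence $\theta^\top b=V$.

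Put $f_k=\sum_{j\ge k}K^{j-k}(a_j^\top\psi)$ and

$$\Delta_0=f_0(X_0),\qquad \Delta_k(x,x')=f_k(x')-Kf_k(x)\quad(k\ge1).$$

Then $W=\Delta_0+\sum_{k\ge1}\Delta_k(X_{k-1},X_k)$ is a sum of martingale differences. Their variances $c_0,\dots,c_m$ sum to $V$. Define $g_s(X_s)=\mathbb E(\Delta_0+\dots+\Delta_s\mid X_s)$, whose variance is at most $c_0+\dots+c_s$.

Let $T$ have root $o$ and height $H$. For $0\le s\le m-H$, define on $T$

$$W_s=g_s(X_o)+\sum_{v\ne o}\Delta_{s+|v|}(X_{v^-},X_v).$$

The term at $v$ has mean zero given all texts outside the subtree of $v$. The terms are therefore orthogonal, and only those on the path from $o$ to $u$ can be correlated with $\psi(X_u)$. That path has the law of $(X_s,\dots,X_{s+|u|})$ in the stationary chain. By the Markov property,

$$\operatorname{Cov}\{\psi(X_u),W_s\}=\operatorname{Cov}\{\psi(X_{s+|u|}),W\}=\theta\qquad\text{for every }u\in T.$$

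Fix a root-to-leaf path of length $H$. Together with the root term, it contributes at most $c_0+\dots+c_{s+H}\le V$ to $\operatorname{Var}(W_s)$. Each of the other $m-H$ vertices contributes $c_{s+|v|}$, whose average over $s$ is at most $V/(m-H+1)$. Some $s$ therefore has $\operatorname{Var}(W_s)\le2V$.

Any linear estimator on $T$ whose weights sum to $b$ has covariance $\theta^\top b=V$ with $W_s$. Cauchy–Schwarz gives $V^2\le2V\cdot V_T(b)$, which is the stated bound.

For the last assertion, let $\pi=N(0,I_2)$ and $\psi(x_1,x_2)=x_1$. Let $K$ send $(x_1,x_2)$ to $(x_2/2+\sqrt3\,\zeta/2,\ x_1)$, with $\zeta$ standard normal. This kernel preserves $\pi$.

On $\mathsf P_2$, the two end scores have correlation $1/2$ and the middle score is independent of them, so $V_{\mathsf P_2}(1)=3/7$. On $\mathsf S_2$, the two leaf scores have correlation $1/4$ and the root score is independent of them, so $V_{\mathsf S_2}(1)=5/13<3/7$. □
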